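# Minimax Regret for Tractable Information Directed Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zanette and Sarkar bound the Bayesian regret of an intractable information directed agent by $S\sqrt{HA\ln(A)T/2}$ when the transitions are known. We analyze their tractable agent, which uses $k$ posterior samples per episode and came with no guarantee. With unknown transitions and any prior, its regret is $\widetilde O(\sqrt{kSAT}+kS^2A)$, so the leading term is minimax optimal for fixed $k$. The factor $\sqrt k$ is necessary, and a one-line change to the agent removes it. We also show that the exact agent can achieve neither the better rate nor the extension to unknown transitions.

## 1. Introduction

An agent in an unknown Markov decision process (MDP) has to give up some reward in order to learn where reward can be found. We measure this cost by the Bayesian regret over $T$ episodes of length $H$, in an MDP with $S$ states and $A$ actions. All bounds below are scaled so that the value of an episode lies in $[0,1]$.

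Optimistic agents are well understood (Azar et al., 2017). When the dynamics are the same at every step, Zhang et al. (2021) obtain regret $\widetilde O(\sqrt{SAT}+S^2A)$, whose leading term matches the bandit lower bound of Auer et al. (2002). Zhou et al. (2026) remove the logarithmic dependence on $H$ at the price of a polynomial additive term.

A second family of agents follows the optimal policy of one posterior sample (PSRL; Osband et al., 2013). Goo and Hong (2026) prove the bound $\widetilde O(\sqrt{SAHT}+S^2AH)$ for PSRL under any prior. Its leading term is optimal for step-dependent dynamics and loses $\sqrt H$ otherwise.

Information directed sampling (Russo & Van Roy, 2018) minimizes squared regret per unit of information. Zanette and Sarkar (2017) carried it over to MDPs. Their Proposition 1 states that, with known transitions and any prior on the rewards, their agent EXACT-IDRL satisfies
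$$\mathrm{BayesRegret}\le S\sqrt{\tfrac12HA\ln(A)\,T}.\tag{1}$$
They also proposed a sample-based agent, APPROXIMATE-IDRL, and left its regret open. Hao and Lattimore (2022) handle unknown step-dependent transitions by changing the learning target, for priors that are independent across steps. They obtain $\widetilde O(\sqrt{S^3A^2H^2T})$ with an efficient agent and $\widetilde O(SAH\sqrt T)$ with an inefficient one. Moradipari et al. (2023) correct the construction behind the second bound.

This paper does the following:

- It proves the bound $\widetilde O(\sqrt{kSAT}+kS^2A)$ for APPROXIMATE-IDRL, with unknown transitions and any joint prior (Proposition 3). For fixed $k$, the leading term improves (1) by $\sqrt{SH}$, up to logarithms.
- It shows that $\sqrt k$ is the true dependence on the number of samples (Proposition 4), and gives a variant whose bound depends on $k$ only logarithmically.
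- It shows that for EXACT-IDRL the bound (1) is tight, and that unknown transitions can delay learning exponentially (Propositions 1 and 2).

Thus a tractable information directed agent reaches the rate of Zhang et al. (2021). The case $k=1$ is PSRL, for which we remove the factor $\sqrt H$ from the bound of Goo and Hong when the dynamics do not depend on the step.

## 2. Preliminaries

### 2.1. Notation

An MDP $M$ assigns to each pair $x=(s,a)$ a joint law for a reward in $[0,1]$ and a next state. This law is the same at every step. Its mean reward is $r^M_x$ and its transition vector is $P^M_x$. Episodes start from a fixed state $s_1$, and $A\ge2$.

A policy $\mu$ maps a state and a step to an action. We write $V^M_{\mu,h}$ and $V^M_{*,h}$ for the value function of $\mu$ and the optimal value function at step $h$. Their values at $(s_1,1)$ are $V^M_\mu$ and $V^M_*$, and $\delta^M(\mu)=V^M_*-V^M_\mu$. We assume that $V^M_{*,h}(s)\le1$ for all $s$ and $h$.

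The operator $\varphi^*(M)$ returns an optimal policy by backward induction. It breaks ties uniformly and independently at every state and step. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

### 2.2. Bayesian Regret

The true MDP $M^*$ is drawn from a known prior, which may correlate all rewards and transitions. In episode $t$ the agent uses the history $\mathcal F_t$ to choose a policy $\mu_t$, and then observes the states and rewards of the rollout. We set
$$\mathrm{BayesRegret}=\sum_{t=1}^T\mathbb E\,\delta^{M^*}(\mu_t).$$

### 2.3. Information Ratio

Let $\Delta$ and $I$ be nonnegative vectors of regrets and gains, indexed by a finite set of policies. Every agent in this paper draws its policy from a distribution
$$\pi\in\operatorname*{argmin}_{\pi}\ \frac{(\pi^\top\Delta)^2}{\pi^\top I},\tag{2}$$
where $0/0=0$ and a positive number over zero is $+\infty$.

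We say that $\nu$ *dominates* $\mu$ if $\Delta(\nu)<\Delta(\mu)$ and $I(\nu)>I(\mu)$. A dominated policy receives no weight in (2), because moving its weight to $\nu$ strictly lowers the ratio.

## 3. EXACT-IDRL

### 3.1. Regret and Information Gain

EXACT-IDRL solves (2) over all policies. Its regret vector is $\Delta(\mu)=\mathbb E[\delta^{M^*}(\mu)\mid\mathcal F_t]$. Its gain $I(\mu)$ is the posterior mutual information between $\mu^*=\varphi^*(M^*)$ and a rollout of $\mu$.

### 3.2. Limits of the Bayesian Regret Bound

A sharper analysis of this agent cannot improve the order of (1).

**Proposition 1.** *Let $S\ge32$, $H\ge\log_2S$ and $T\ge S^2HA\ln A$. There are known transitions and a prior on the rewards, with all returns in $[0,1]$, for which EXACT-IDRL has*
$$\mathrm{BayesRegret}\ge c\,S\sqrt{HA\ln(A)\,T}.$$

The assumption of known transitions cannot be dropped either.

**Proposition 2.** *Let $m\ge C$ and $T\le2^{m/2}$. There is a prior on MDPs with $S=2m+2$, $A=2$, $H=m+1$ and returns in $[0,1]$ for which EXACT-IDRL has $\mathrm{BayesRegret}\ge T/8$.*

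Both proofs are in the appendix. Each offers the agent a suboptimal action that occasionally reveals part of $\mu^*$. In the first, the revealed part is useless and has entropy of order $SH\ln A$. In the second, the alternative is a combination lock with hidden state labels, so one attempt says almost nothing about $\mu^*$. Foster et al. (2021) observed earlier that the information ratio can greatly overstate the difficulty of a problem.

## 4. APPROXIMATE-IDRL

### 4.1. Candidate Policies

At the start of each episode the agent draws $M_1,\dots,M_k$ independently from the posterior and computes $\varphi^*(M_j)$ for each. Let $\Phi$ be the set of distinct policies obtained. We call them candidates.

### 4.2. Empirical Regret and Information Gain

Let $\bar V_\mu$ be the average of $V^{M_j}_\mu$ over all samples. For $\nu\in\Phi$, let $\bar V_{\mu|\nu}$ be the average over the samples with $\varphi^*(M_j)=\nu$.

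**Definition 1.** *For $\mu\in\Phi$, set*
$$\widetilde\Delta(\mu)=\frac1k\sum_j\delta^{M_j}(\mu),\qquad
\widetilde g(\mu)=\frac1{|\Phi|}\sum_{\nu\in\Phi}(\bar V_{\mu|\nu}-\bar V_\mu)^2,\qquad
\widetilde g_{\max}(\mu)=\max_j(V^{M_j}_\mu-\bar V_\mu)^2.$$

The first two are equations 10 and 12 of Zanette and Sarkar. Their equation 12 estimates the variance in their equation 11, and we restore the square that is missing in print. We call MAX-IDRL the variant that uses $\widetilde g_{\max}$.

> **Algorithm 1: APPROXIMATE-IDRL and MAX-IDRL**
>
> **Input:** prior, number of samples $k$. **For** $t=1,\dots,T$:
> 1. Draw $M_1,\dots,M_k$ from the posterior and compute $\Phi$.
> 2. Solve (2) over $\Phi$ with regret $\widetilde\Delta$ and gain $\widetilde g$ (APPROXIMATE-IDRL) or $\widetilde g_{\max}$ (MAX-IDRL).
> 3. Draw $\mu_t\sim\pi$ and follow it for one episode.

Besides sampling, an episode needs $k$ planning calls, at most $k^2$ policy evaluations and one convex program in at most $k$ variables.

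### 4.3. Bayesian Regret Bound

Let $L=4\ln(2SAHkT)$ and $v=\mathbb E\,V^{M^*}_*\le1$.

**Proposition 3 (main result).** *Put $K=k$ for APPROXIMATE-IDRL and $K=1$ for MAX-IDRL. For every prior on rewards and transitions, and all $k,T\ge1$,*
$$\mathrm{BayesRegret}\le C\left(L\sqrt{KSA\,vT}+KS^2AL^2\right).$$
*If the transitions are known, $S^2$ can be replaced by $S$.*

Since regret never exceeds $T$, this gives $CL\sqrt{KSAT}$ for every $T$ with known transitions. With unknown transitions it gives $CLS\sqrt{KAT}$ for every $T$, and $CL\sqrt{KSAT}$ once $T\ge KS^3AL^2$.

The proof is in the appendix. It makes no comparison between the empirical information ratio and the exact one. It combines a deterministic property of program (2) with a bound on how much plausible MDPs can disagree about a policy. We state these two facts next.

### 4.4. Empirical Information Ratio

Put $u=\sqrt{|\Phi|\widetilde g}$ for APPROXIMATE-IDRL and $u=\sqrt{\widetilde g_{\max}}$ for MAX-IDRL. Both agents solve (2) with gain $u^2$.

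**Lemma 1.** *Let $\pi$ be a minimizer with $D=\pi^\top\widetilde\Delta>0$, and set $\lambda=\pi^\top u^2/D$. Then $\lambda>0$, and every $\mu$ in the support of $\pi$ satisfies*
$$u(\mu)\le3\lambda,\qquad\widetilde\Delta(\mu)\le5\lambda.$$
*For MAX-IDRL, it also satisfies $\delta^{M_j}(\mu)\le10\lambda$ for every $j$.*

A bound on the ratio alone gives $D\le\sqrt{\pi^\top u^2}$. Summing that over episodes would move the $S^2A$ term under the square root with $T$. Lemma 1 gives $D\le3\,\pi^\top u$, which avoids this loss. It holds because every candidate is optimal in some sample, so the restriction to $\Phi$ helps statistically as well as computationally.

The proof uses an optimistic action to bound the ratio, as in Kirschner and Krause (2018). It also uses the first-order condition for (2), as in Lattimore and György (2021).

### 4.5. Disagreement Between Plausible MDPs

Let $N(x)$ be the number of visits to $x$ before episode $t$, and put $b(x)=L/\max\{1,N(x)\}$. Let $\hat r_x$ and $\hat P_x$ be the empirical mean reward and transition vector.

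**Definition 2.** *An MDP $M$ is plausible at episode $t$ if, for every visited $x$ and all $s'$ and $h$, with $b=b(x)$,*
$$|\hat r_x-r^M_x|\le\sqrt{2r^M_xb}+b,\qquad|\hat P_x(s')-P^M_x(s')|\le\sqrt{2P^M_x(s')b}+b,$$
$$|(\hat P_x-P^M_x)V^M_{*,h}|\le\sqrt{2\operatorname{Var}_{P^M_x}(V^M_{*,h})\,b}+b.$$

For a rollout $x_1,\dots,x_H$ of $\mu$ in $M$, put $\iota^M(\mu)=\mathbb E\min\{1,\sum_hb(x_h)\}$.

**Lemma 2.** *If $M$ and $M'$ are plausible, then for every policy $\mu$, with $\iota=\iota^M(\mu)$,*
$$|V^{M'}_\mu-V^M_\mu|\le C\left(\sqrt{V^M_*\iota}+\sqrt{S\iota\,\big(\delta^M(\mu)+\delta^{M'}(\mu)\big)}+S\iota\right).$$
*If $M$ and $M'$ have the same transitions, $S$ can be replaced by $1$.*

The plausible set, the comparison through $\hat P$ and the variance argument follow Goo and Hong (2026). They treat a policy that is optimal in $M'$. Our agents evaluate each candidate in every sample, so Lemma 2 covers arbitrary policies. It also allows repeated visits to a pair within an episode.

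## 5. Dependence on the Number of Samples

One might expect additional samples to help APPROXIMATE-IDRL. In the worst case they hurt, at the rate given by Proposition 3.

**Proposition 4.** *If $\min\{S,H,k\}\ge CL$ and $T\ge kSA$, there is a prior for which APPROXIMATE-IDRL has*
$$\mathrm{BayesRegret}\ge c\sqrt{kSAT}.$$

The reason is that a policy which succeeds in only one sample has its variance divided by $k$. The agent then prefers policies whose values are uncertain for irrelevant reasons.

The appendix also embeds a bandit with at least $SA/16$ arms. Hence, for $S\ge32$, $H\ge\log_2S$ and $T\ge SA$, every agent has regret at least $c\sqrt{SAT}$ under some prior (Auer et al., 2002). This covers $k<CL$. So whenever $\min\{S,H\}\ge CL$ and $T\ge kS^3AL^2$, the worst-case Bayesian regret is $\widetilde\Theta(\sqrt{kSAT})$ for APPROXIMATE-IDRL and $\widetilde\Theta(\sqrt{SAT})$ for MAX-IDRL.

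## 6. Conclusion

With a fixed number of samples, APPROXIMATE-IDRL has a better worst-case guarantee than the agent it approximates. It learns unknown transitions under any prior at the minimax rate, up to logarithms and an additive term. MAX-IDRL keeps this rate as the number of samples grows.

Our bounds are Bayesian and assume exact posterior samples. We do not claim that the additive term is optimal. Proposition 2 uses a prior that correlates different states, and we leave open how EXACT-IDRL behaves under independent priors on the transitions.

## Appendix

### Proof of Proposition 3

**Plausibility.** Given $M^*$, generate the outcomes of successive visits to each pair from an i.i.d. sequence. For a fixed number of visits, Bernstein's inequality shows that each condition in Definition 2 fails for $M^*$ with probability at most $2e^{-L}$. A union bound over pairs, counts and conditions gives failure probability at most
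$$2SA\cdot HT\,(S+H+1)\,e^{-L}\le\frac1{(k+1)T}.$$
The plausible set is determined by $\mathcal F_t$, and each $M_j$ has the same law as $M^*$ given $\mathcal F_t$. Hence the event $G_t$ that $M^*,M_1,\dots,M_k$ are all plausible has probability at least $1-1/T$.

**One episode.** Condition on $\mathcal F_t$, $M^*$, the samples and the candidates, and suppose $G_t$ holds. For a candidate $\mu$, write $\iota=\iota^{M^*}(\mu)$, $\delta=\delta^{M^*}(\mu)$ and
$$a=\sqrt{V^{M^*}_*\iota}+\sqrt{S\iota\delta}+S\iota.$$
Lemma 2 gives
$$w_j:=|V^{M_j}_\mu-V^{M^*}_\mu|\le C\Big(a+\sqrt{S\iota\,\delta^{M_j}(\mu)}\Big).\tag{3}$$
We claim that
$$D:=\pi^\top\widetilde\Delta\le C\,\mathbb E_{\mu\sim\pi}\big[\sqrt K\,a+KS\iota\big].\tag{4}$$
We may assume $D>0$. Let $\mu$ lie in the support of $\pi$.

For APPROXIMATE-IDRL, apply Jensen's inequality within each group of samples, and then use that the mean minimizes squared error:
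$$u(\mu)^2\le\sum_j(V^{M_j}_\mu-\bar V_\mu)^2\le\sum_jw_j^2\le Ck\big(a^2+S\iota\widetilde\Delta(\mu)\big).$$
For MAX-IDRL,
$$u(\mu)^2\le4\max_jw_j^2\le C\big(a^2+S\iota\max_j\delta^{M_j}(\mu)\big).$$
By Lemma 1, both cases give $u(\mu)^2\le CK(a^2+S\iota\lambda)$.

If $a^2\ge S\iota\lambda$, then $u(\mu)\le C\sqrt Ka$, and multiplying by $u(\mu)\le3\lambda$ gives $u(\mu)^2\le C\lambda\sqrt Ka$. Otherwise $u(\mu)^2\le C\lambda KS\iota$. Averaging over $\pi$ and using $\pi^\top u^2=\lambda D$ proves (4).

**From empirical to true regret.** The samples have the same law as $M^*$, so $\mathbb EV^{M^*}_*=\mathbb E\frac1k\sum_jV^{M_j}_*$. Let $a_t,\iota_t,\delta_t$ be the quantities above at $\mu=\mu_t$. Then
$$\mathbb E\delta_t=\mathbb E\big[\widetilde\Delta(\mu_t)+\bar V_{\mu_t}-V^{M^*}_{\mu_t}\big].$$
The integrand is at most $1$. On $G_t$, averaging (3) over $j$ gives
$$|\bar V_{\mu_t}-V^{M^*}_{\mu_t}|\le C\Big(a_t+\sqrt{S\iota_t\widetilde\Delta(\mu_t)}\Big)\le C\big(a_t+\widetilde\Delta(\mu_t)\big).$$
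Together with (4), this yields
$$\mathbb E\delta_t\le C\,\mathbb E\Big[\sqrt{KV^{M^*}_*\iota_t}+\sqrt{KS\iota_t\delta_t}+KS\iota_t\Big]+\frac1T.$$
Since $C\sqrt{KS\iota_t\delta_t}\le\delta_t/2+C^2KS\iota_t/2$, the middle term can be absorbed. Summing over $t$ and applying Cauchy–Schwarz gives
$$\mathrm{BayesRegret}\le C\big(\sqrt{KvTJ}+KSJ\big)+2,\qquad J=\sum_t\mathbb E\iota_t.\tag{5}$$

**Counting visits.** Let $N_t(x)$ and $m_t(x)$ count the visits to $x$ before and during episode $t$. For $y\ge0$ we have $\min\{1,2y\}\le4\ln(1+y)$. Along the realized rollout, therefore,
$$\min\Big\{1,\sum_hb(x_h)\Big\}\le L\sum_x\min\Big\{1,\frac{2m_t(x)}{1+N_t(x)}\Big\}\le4L\sum_x\ln\frac{1+N_{t+1}(x)}{1+N_t(x)}.$$
The left side has expectation $\mathbb E\iota_t$, and the right side telescopes. Thus $J\le4LSA\ln(1+HT)\le SAL^2$, and (5) proves the bound.

With known transitions, Lemma 2 replaces $S$ by $1$ in $a$ and in (3)–(5). ∎

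### Proof of Lemma 1

For either agent and all $\mu,\nu\in\Phi$,
$$|\bar V_{\mu|\nu}-\bar V_\mu|\le u(\mu).\tag{6}$$
The average of the $V^{M_j}_*$ is a weighted average of the numbers $\bar V_{\nu|\nu}$. A candidate $\nu$ that maximizes $\bar V_{\nu|\nu}$ therefore has $\widetilde\Delta(\nu)\le u(\nu)$, so the minimal ratio is at most $1$. With $G=\pi^\top u^2$, this gives
$$0<D\le\sqrt G\le\lambda.$$

The derivative of $D^2/G$ from $\pi$ toward the point mass at any candidate $\mu$ is nonnegative. Rearranging,
$$\widetilde\Delta(\mu)\ge\frac D2+\frac{u(\mu)^2}{2\lambda}.\tag{7}$$
Both sides have average $D$ under $\pi$, so equality holds on the support.

Each candidate is optimal in its own group of samples, so $\bar V_{\mu|\mu}\ge\bar V_{\nu|\mu}$. By (6),
$$\widetilde\Delta(\mu)-\widetilde\Delta(\nu)=\bar V_\nu-\bar V_\mu\le u(\mu)+u(\nu).$$
Choose $\nu$ in the support with $u(\nu)\le\sqrt G\le\lambda$. For $\mu$ in the support, equality in (7) gives
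$$u(\mu)^2-u(\nu)^2\le2\lambda\big(u(\mu)+u(\nu)\big).$$
Hence $u(\mu)\le3\lambda$. Equality in (7) then gives $\widetilde\Delta(\mu)\le\lambda/2+9\lambda/2=5\lambda$.

For MAX-IDRL, put $\Theta=\max_jV^{M_j}_*-\frac1k\sum_jV^{M_j}_*\ge0$, and let $\nu'$ be the candidate of a maximizing sample. Then $u(\nu')\ge\Theta+\widetilde\Delta(\nu')$. By (7), $u(\nu')\ge u(\nu')^2/(2\lambda)$, so $\Theta\le u(\nu')\le2\lambda$. For $\mu$ in the support,
$$\delta^{M_j}(\mu)\le\Theta+\widetilde\Delta(\mu)+u(\mu)\le10\lambda.\qquad∎$$

### Proof of Lemma 2

Unprimed quantities refer to $M$ and primed ones to $M'$. Write $\delta=\delta^M(\mu)$ and $\delta'=\delta^{M'}(\mu)$. Expectations are over a rollout of $\mu$ in $M$. At step $h$, the symbols $r,r',P,P',\hat P,b$ are evaluated at $x_h$, and $\operatorname{Var}$ means variance under $P$.

**Stopping.** Let $\tau$ be the first $h$ with $\sum_{i\le h}b(x_i)>1$, or $H+1$ if there is none. All sums over steps below run over $h<\tau$. These steps involve only previously visited pairs, and
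$$\mathbb E\sum b\le\iota,\qquad\mathbb P(\tau\le H)\le\iota.$$
For functions $|f_h|\le1$ with $f_{H+1}=0$, telescoping gives
$$\mathbb E\sum\big(f_h(s_h)-Pf_{h+1}\big)=f_1(s_1)-\mathbb Ef_\tau(s_\tau).\tag{8}$$
Apply (8) to $f^2$ and use $y^2-z^2\le2|y-z|$ for $y,z\in[-1,1]$. This gives
$$\mathbb E\sum\operatorname{Var}(f_{h+1})\le\iota+2\,\mathbb E\sum|f_h(s_h)-Pf_{h+1}|.\tag{9}$$

**One-step errors.** Put
$$F_h=V^M_{*,h},\quad F'_h=V^{M'}_{*,h},\quad X_h=F'_h-V^{M'}_{\mu,h}\in[0,1],\quad Y_h=F'_h-F_h\in[-1,1],$$
$$\alpha_h=r'-r+(P'-P)F'_{h+1},\qquad\beta_h=(P'-P)X_{h+1}.$$
The inequality $|\hat p-p|\le\sqrt{2pb}+b$ implies $|\sqrt{\hat p}-\sqrt p|\le2\sqrt b$. Hence $|r'-r|\le8\sqrt{rb}+16b$.

For the same reason, each $Q\in\{\hat P,P'\}$ has entries $(\sqrt{P(s')}+d_{s'})^2$ with $|d_{s'}|\le4\sqrt b$. For $|f|\le1$, center $f$ at $Pf$, expand the square and apply Cauchy–Schwarz:
$$|(Q-P)f|\le8\sqrt{Sb\operatorname{Var}(f)}+32Sb,\qquad\operatorname{Var}_Q(f)\le2\operatorname{Var}(f)+128Sb.\tag{10}$$
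Now split
$$(P'-P)F'=(P'-\hat P)F'+(\hat P-P)F+(\hat P-P)Y.$$
The last condition of Definition 2 bounds the first two terms. For the first, (10) also gives $\operatorname{Var}_{P'}(F')\le4\operatorname{Var}(F)+4\operatorname{Var}(Y)+128Sb$. The third term and $\beta_h$ are bounded by (10). Altogether,
$$|\alpha_h|+|\beta_h|\le C\Big(\sqrt{b\,(r+\operatorname{Var}F_{h+1})}+\sqrt{Sb\,(\operatorname{Var}X_{h+1}+\operatorname{Var}Y_{h+1})}+Sb\Big).\tag{11}$$
Let $\mathcal E=\mathbb E\sum(|\alpha_h|+|\beta_h|)$.

**Variances.** Define the nonnegative gaps
$$\gamma_h=F_h(s_h)-r-PF_{h+1},\qquad\gamma'_h=F'_h(s_h)-r'-P'F'_{h+1}.$$
By the Bellman equations, the residuals $f_h(s_h)-Pf_{h+1}$ of $F$, $X$ and $Y$ are, respectively,
$$r+\gamma_h,\qquad\gamma'_h+\beta_h,\qquad\gamma'_h-\gamma_h+\alpha_h.$$
Since $F,X\ge0$ and $X_1(s_1)=\delta'$, equation (8) gives $\mathbb E\sum(r+\gamma_h)\le V^M_*$ and $\mathbb E\sum\gamma'_h\le\delta'+\mathcal E$. The expected sum of $\gamma_h$ over the whole episode is $\delta$, so $\mathbb E\sum\gamma_h\le\delta$. By (9),
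$$\mathbb E\sum(r+\operatorname{Var}F_{h+1})\le3V^M_*+\iota,$$
$$\mathbb E\sum(\operatorname{Var}X_{h+1}+\operatorname{Var}Y_{h+1})\le2\iota+2\delta+4\delta'+6\mathcal E.$$

**Conclusion.** Sum (11) and apply Cauchy–Schwarz:
$$\mathcal E\le C\Big(\sqrt{V^M_*\iota}+\sqrt{S\iota(\delta+\delta')}+\sqrt{S\iota\mathcal E}+S\iota\Big).$$
The term $C\sqrt{S\iota\mathcal E}$ is at most $\mathcal E/2+C^2S\iota/2$ and can be absorbed. Finally, $f_h=V^{M'}_{\mu,h}-V^M_{\mu,h}$ has residual $\alpha_h-\beta_h$. So (8) gives $|V^{M'}_\mu-V^M_\mu|\le\mathcal E+\iota$, which proves the bound.

If the transitions agree, then $\beta_h=0$ and $\alpha_h=r'-r$. In that case $\mathcal E\le C(\sqrt{V^M_*\iota}+\iota)$ directly. ∎

### The bandit tree

Propositions 1 and 4 use a complete binary tree of depth $d=\lfloor\log_2(S/8)\rfloor$, which has fewer than $S/4$ states. Action 1 at $s_1$ leads to the root, and actions 1 and 2 at an internal node lead to its children.

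Each pair of a leaf and an action is an *arm*. An arm pays a Bernoulli reward and leads to an absorbing sink with zero reward. There are $n=2^dA$ arms, and $SA/16\le n\le SA/8$. Unspecified actions lead to the sink, unspecified rewards are zero, and unused states are copies of the sink.

### Proof of Proposition 1

**Four states can carry $H\ln A$ nats.** We make value iteration compute the iterates of a zigzag map. Related ideas appear in Telgarsky (2016) and Balaji et al. (2019).

Divide $[0,1]$ into $A$ equal intervals. Let $Z$ be linear on each, with $Z(a/A)=a\bmod2$. Let $f_2$ be continuous with slope $3Aa$ on the $a$-th interval, and put $f_1=f_2+Z$. The slopes of both functions strictly increase from one interval to the next. Hence
$$f_i(z)=\max_a(p_{i,a}z+q_{i,a}),$$
and the unique maximizer inside the $a$-th interval is $a$.

On states $\{1,2,3,4\}$, let $U$ be the uniform distribution and $e_i$ the point masses. For small enough $\eta>0$, the following are probability vectors:
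$$P_{i,a}=U+\eta\big(p_{i,a}(e_1-e_2)+q_{i,a}(e_3-e_4)\big)\quad(i=1,2),$$
$$P_{3,a}=U+\eta(e_3-e_4),\qquad P_{4,a}=U.$$
Draw $z$ uniformly from $[0,1]$ and put $w_0=(z,0,1,0)$. Give the pair $(s,a)$ the deterministic reward $\big(2+P_{s,a}w_0-w_0(s)\big)/(4H)$.

Define $w_{i+1}(s)=\max_aP_{s,a}w_i$. By induction, the optimal value with $i$ steps left is $(2i+w_i-w_0)/(4H)$, and
$$w_i(3)-w_i(4)=\eta^i,\qquad w_i(1)-w_i(2)=\eta^iZ^{\circ i}(z).$$
So the optimal action at state 1 with $i+1$ steps left is almost surely the index of the interval containing $Z^{\circ i}(z)$. The map $Z$ sends each interval linearly onto $[0,1]$, so these $H$ actions are independent and uniform.

**The prior.** Take $\lfloor S/8\rfloor$ independent copies of this component, disconnected from $s_1$. Then $\mu^*$ determines $m=H\lfloor S/8\rfloor$ independent uniform digits in $\{1,\dots,A\}$. Set
$$p=\frac m{4T},\qquad\epsilon^2=\frac{np\ln A}{16}.$$
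The assumptions ensure $p\le1$, $\epsilon\le1/2$ and $n\ge8$.

Add the bandit tree. One uniformly random arm has mean $1/2+\epsilon$, and the others have mean $1/2$.

Action 2 at $s_1$ is a *probe*. It leads to the sink and pays a reward in $[1/2+\epsilon/4,\,1/2+\epsilon/2]$. With probability $1-p$ this reward is a fixed number. With probability $p$ it encodes a uniformly random index in $\{1,\dots,m\}$ together with that digit. All transitions are known.

**The agent keeps probing.** Suppose that no arm has been played and at most $m/2$ digits have been revealed. The probe has regret at most $3\epsilon/4$ and gain at least $(p/2)\ln A$. An arm has regret at least $7\epsilon/8$ and gain at most
$$\tfrac1n\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\epsilon)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le4\epsilon^2/n=(p/4)\ln A.$$
So probing dominates every policy that does not probe.

By Markov's inequality, $T$ probes reveal at most $m/2$ digits with probability at least $1/2$. Each probe costs at least $\epsilon/2$. The regret is therefore at least $\epsilon T/4=\sqrt{nmT\ln A}/32$, which has the claimed order. ∎

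### Proof of Proposition 2

We use a lock with hidden labels, in the spirit of Tian et al. (2021). There are $m$ layers with two states each, $(l,0)$ and $(l,1)$, together with $s_1$ and a sink. Draw a code $y\in\{1,2\}^m$ and labels $z\in\{0,1\}^m$ uniformly and independently. Call $(l,z_l)$ *live* and the other state of layer $l$ *dead*.

Action 1 at $s_1$ leads to the first live state. Action $y_l$ at the live state of layer $l$ leads to the next live state. Every other move in that layer leads to the next dead state. All moves in layer $m$ lead to the sink, and action $y_m$ at its live state pays $1/2$. In addition, action $y_l$ at either state of layer $l$ pays $1/(2m)$ with probability $2^{-m}$.

Action 2 at $s_1$ is a probe that leads to the sink and pays a reward in $[1/8,1/4]$. With probability $1/(2T)$ the reward encodes $y_1$. Otherwise it is a fixed number.

A live state is always worth at least as much as the dead state of its layer. Because of the small bonus, $y_l$ is the unique optimal action at both states of layer $l$, at every step. The optimal actions elsewhere do not depend on $z$. Thus $\mu^*$ determines $y$ and is a function of $y$ and independent tie-breaking. Information about $\mu^*$ is therefore information about $y$.

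Suppose the posterior equals the prior, and fix a policy that enters the lock. Let $O\in\{0,1\}^m$ be the sequence of labels it observes. Its $l$-th entry is $z_l$, flipped or not according to $y$ and the earlier entries. Hence $O$ is uniform and independent of $y$.

The actions are determined by $O$, so they all match $y$ with probability $2^{-m}$. The event $E$ that some reward is positive thus has probability at most $q=(m+1)2^{-m}$. Outside $E$, the rollout is determined by $O$. Writing $h_2$ for binary entropy, the chain rule gives
$$I(y;\text{rollout})=I(y;\text{rollout}\mid O)\le h_2(q)+q\,m\ln2\le Cm^22^{-m}.$$
The expected return of the policy is at most $q$.

The probe has return at least $1/8$ and gain $\ln2/(2T)\ge2^{-m/2-2}$. For $m\ge C$ it dominates every policy that enters the lock. With probability at least $1/2$, none of $T$ probes reveals $y_1$, and the posterior never changes. Each probe costs at least $1/4$, so the regret is at least $T/8$. ∎

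### Proof of Proposition 4

**The prior.** Set
$$\rho=\frac1{200}\sqrt{n/T},\qquad\epsilon=\frac{\rho\sqrt k}7,\qquad\ell=\lceil\log_2(10k^2T)\rceil.$$
The assumptions give $2\rho\le\epsilon\le1/4$ and leave enough states and steps for the construction. In the bandit tree, arm $i$ has mean $1/2+\theta_i\rho$, with independent uniform signs $\theta_i$.

Action 2 at $s_1$ enters a lock, which is a chain of $\ell$ states with a uniform code $y\in\{1,2\}^\ell$. Action $y_l$ advances from its $l$-th state. Any other action leads to a state that pays a Bernoulli reward with mean $1/2-2\epsilon$. Completing the chain leads to a state that pays one with mean $1/2+\sigma\epsilon$, where $\sigma$ is a uniform sign. Both states then lead to the sink. The variables $\theta$, $y$ and $\sigma$ are independent.

**Many arms stay uncertain.** Call arm $i$ *fresh* if the posterior probability of $\theta_i=1$ lies in $[1/4,3/4]$. Along the reward sequence of the arm, this probability is a martingale that starts at $1/2$ and has increments at most $2\rho$. By Kolmogorov's inequality, it leaves the interval within $4T/n$ pulls with probability at most
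$$16\cdot4\rho^2\cdot4T/n<0.01.$$
By Markov's inequality, this happens for at most $n/4$ arms with probability at least $0.96$. At most $n/4$ arms are pulled more than $4T/n$ times. So, with probability at least $0.96$, at least $n/2$ arms are fresh in every episode.

**The lock is dominated.** Consider an episode in which at least $n/2$ arms are fresh and the lock has not yet been entered. Each of the following events fails with conditional probability at most $1/(10T)$.

1. *The sampled codes are distinct.* The failure probability is at most $k^22^{-\ell}$.
2. *Some candidate plays a fresh arm.* A sample with $\sigma=-1$ chooses the tree, and it selects each arm with $\theta_i=1$ with probability at least $1/n$. So each sample yields a fresh arm with probability at least $1/16$, and the failure probability is at most $(15/16)^k$.
3. *For every fresh arm, the fraction of samples with $\theta_i=1$ lies in $[1/8,7/8]$.* By Hoeffding's inequality, the failure probability is at most $2ne^{-k/32}$.

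Suppose all three hold. An optimal policy determines the code, so the $k$ candidates are distinct and $\widetilde g$ is the sample variance of the value.

A candidate that enters the lock has value $1/2+\epsilon$ in its own sample and $1/2-2\epsilon$ in the others. Its mean value is at most $1/2-\epsilon$, and its variance is at most $9\epsilon^2/k=9\rho^2/49$. A candidate that plays a fresh arm has mean value at least $1/2-\rho$ and variance at least $7\rho^2/16$. It dominates every candidate that enters the lock.

The agent therefore never enters the lock with probability at least $1-0.04-0.3>1/2$. This event is independent of $\sigma$, because no observation outside the lock depends on $\sigma$. When it occurs and $\sigma=1$, each episode costs at least $\epsilon-\rho\ge\epsilon/2$. Hence
$$\mathrm{BayesRegret}\ge\epsilon T/8\ge c\sqrt{kSAT}.\qquad∎$$
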